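# The Neutral Dial: How Far Toxicity Moderation Can Select Viewpoints When Users Exit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao and Liu (2025) show that removing toxic posts without regard to ideology can discourage an ideological minority. We ask how much control over viewpoints such a rule can confer. We extend their model to $n$ camps with quadratic preferences over $d$ issues and let users exit. All camps have the same toxicity, polarization, and outside option. No policy that shows everyone the same feed, including open viewpoint censorship, can independently decide the participation of more than $d+1$ camps or sustain more than $O(n^{d+1})$ audiences. We prove that the intensity of neutral moderation alone attains the first bound exactly, and the second up to a factor depending only on $d$. Our populations consist of a large core and small wings. Every audience containing the core that such censorship could sustain is, at some neutral intensity, the only equilibrium that retains at least half of the users. If the least satisfied camp always leaves first, the control extends to large groups. In suitable, nearly symmetric populations, the intensity can place the surviving range of opinion approximately anywhere on a left–right axis, or choose the winner of each of $d$ debates. These are worst-case constructions and require finely chosen intensities.

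## 1 Introduction

> "…the majestic equality of the laws, which forbids rich and poor alike to sleep under bridges…"
>
> — Anatole France, *Le Lys rouge* (1894)

A platform accused of political bias has a standard defense: its rules examine the tone of a post and ignore its viewpoint. Bao and Liu (2025) show why this defense is incomplete. Removing toxic posts gives the remaining posts more readers. Most readers of a minority creator are opponents, so she may respond by posting less.

In their model, however, the platform has no say over who is discouraged. There are two camps and a fixed audience, and the identity of the discouraged camps does not vary with the intensity of moderation. They conjecture that user exit would fall mainly on the minority and reinforce this pattern, and they leave its analysis open. If the pattern held generally, neutrality would remain a strong safeguard. A neutral rule might favor the majority, but its operator could not aim it.

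In this paper, we determine how far a neutral rule can be aimed. We keep Bao and Liu's model of engagement, reach, and content creation, place the camps in a $d$-dimensional issue space, and let dissatisfied users leave. The platform has one dial, the fraction $\beta$ of toxic posts removed. Every camp is equally toxic, so toxicity cannot serve as a proxy for viewpoint.

Our main result is that, in the worst case, this dial matches open censorship. A platform that may remove or amplify any viewpoint in a common feed can independently switch at most $d+1$ camps in and out. We construct populations in which the neutral dial switches $d+1$ camps. In these populations it reproduces *every* audience containing the core that the censor could sustain. It needs no help from equilibrium selection, apart from ruling out the departure of more than half of the users.

The camps switched in that construction are small. Two extensions consider large groups, under the assumption that the least satisfied camp leaves first. On a single axis with equal, almost evenly spaced camps, the dial can hand the platform to the left, the center, or the right. With $d$ closely divided debates, it can select any of the $2^d$ combinations of winners. Both results rest on the self-censorship that Bao and Liu identify. Without it, the order of exit would not depend on moderation.

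Our work relates to three strands of literature. The first studies strategic silence (Noelle-Neumann, 1974; Sarkar and Hadfield, 2024; Kanik and Hakobyan, 2026). Bao and Liu (2025) is the closest paper. We strengthen its message from a neutral rule having unequal effects to a neutral rule letting its operator choose those effects, and we find the limit of that choice.

The second concerns moderation with endogenous participation, in the tradition of Schelling (1971). Liu, Yildirim, and Zhang (2022) connect moderation to revenue models. Dwork et al. (2024) show how a platform shapes its community by choosing a window of permitted speech. Weyl (2010) implements desired participation levels with side-specific tariffs that depend on participation. Our instrument is a single constant, applied identically to every viewpoint.

The third studies control through apparently impartial procedures, such as the choice of an agenda (McKelvey, 1976) or a scoring rule (Saari, 1992). Our results are in their spirit. The device of decoding one number into many binary decisions through rapidly decreasing weights is also old. It appears in superincreasing knapsacks (Merkle and Hellman, 1978) and in the mutually inhibiting converter of Tank and Hopfield (1986). Our upper bound is a direct application of Dudley (1979) and Sauer (1972). The contribution is to show that neutral moderation attains it.

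Section 2 presents the model and Section 3 the matching bounds. Section 4 gives the extensions, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

A *population* is a finite collection of camps. Camp $i$ is a continuum of users of mass $\lambda_i>0$ at a position $y_i\in\mathbb R^d$, with $|y_i-y_j|\le1$ for all $i,j$. In every camp, a fraction $x\in(0,1)$ of users is toxic.

A *state* specifies the fraction $t_i\in[0,1]$ of each camp that is present, not all zero. Toxic and non-toxic users have the same reading preferences, and we take them to participate at the same rate. Camp $i$'s share of the users present is $s_i=\lambda_it_i/\sum_j\lambda_jt_j$.

### 2.1 Content Consumption

A reader at $y$ who sees a post from $y'$ obtains
$$-\alpha|y-y'|^2-(1-\alpha)\mathbf 1[\text{the post is toxic}]+\varepsilon_r,\qquad \varepsilon_r\sim U[-1,1].$$
Here $\alpha\in(0,1]$ measures affective polarization. She likes the post if this utility is at least $0$ and dislikes it if the utility is at most $-1/2$. Two camps at distance one give Bao and Liu's baseline preferences.

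### 2.2 Content Creation and Moderation

A creator values a like at $1$ and a dislike at $\omega\in[-1,0)$. Define camp $i$'s disagreement with the audience, and its average, by
$$D_i=\sum_js_j|y_i-y_j|^2,\qquad \bar D=\sum_is_iD_i.$$
Expected net engagement is $E(D_i)$ for a non-toxic post and $E(D_i)-c$ for a toxic one, where
$$E(D)=\frac{2+\omega}{4}-hD,\qquad h=\frac{\alpha(1-\omega)}2,\qquad c=\frac{(1-\alpha)(1-\omega)}2 .$$

Each present user may write one post with her own position and tone. Toxic posts survive moderation with probability $S=1-\beta$, and other posts always survive. A surviving post has reach $R=1-V$, where $V$ is the number of surviving posts per present user. A user posts if
$$\text{survival probability}\times R\times\text{net engagement}+\varepsilon_c>0,\qquad\varepsilon_c\sim U[-1,1].$$
Thus the users present play Bao and Liu's creation game, with their total mass normalized to one.

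### 2.3 Equilibrium Concept

Creators have rational expectations about $R$. Let $v_i$ be camp $i$'s share of surviving posts, and let $z$ be the toxic share. The feed has center $\mu=\sum_iv_iy_i$ and variance $W=\sum_iv_i|y_i-\mu|^2$. A reader at $y$ has expected utility
$$U(y)=-\alpha\left(|y-\mu|^2+W\right)-(1-\alpha)z. \tag{1}$$

All users have the same outside option $\underline U$. A state is an *equilibrium* if $t_i=1$ whenever $U(y_i)>\underline U$ and $t_i=0$ whenever $U(y_i)<\underline U$. It is *strict* if no camp is indifferent. A state is *viable* if at least half of the population is present.

For comparison, a *common-feed policy* is any policy that shows all readers the same distribution of posts. It may delete or amplify posts by viewpoint, but it cannot personalize feeds or exclude readers. Equation (1) still applies to its feed. The policy *sustains* the audience $\{i:U(y_i)\ge\underline U\}$. A class of policies *controls* a set of camps if every subset of that set is its intersection with some sustained audience.

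## 3 Analysis

Throughout, fix any $\alpha\in(0,1]$, $\omega\in[-1,0)$, and $x\in(0,1)$. Also fix a nonempty open interval $I\subset(\tfrac12,1)$ of available intensities, which may be arbitrarily short. We begin with creators' behavior in a given state.

**Lemma 1 (Self-Censorship).** *In every state, the creation game has a unique equilibrium, and*
$$v_i=s_i\,\frac{1-\rho D_i}{1-\rho\bar D}\qquad\text{for some }\rho\in(0,1).$$
*Both $\rho$ and $z$ are rational functions of $(\beta,\bar D)$ without poles on $[0,1]^2$. Moreover:*

*(a) For each $\bar D$, neither $\rho$ nor $z$ is constant in $\beta$.*

*(b) $0\le\partial\rho/\partial\bar D\le\rho^2$, and $\partial z/\partial\bar D\ge0$ whenever $\beta\ge\frac12$.*

Moderation therefore reaches readers through two numbers. The toxic share $z$ affects all readers equally. The coefficient $\rho$ measures how strongly disagreement with the audience deters posting, which is Bao and Liu's externality. We next bound what any common-feed policy can do.

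**Proposition 1 (Limits of Censorship).** *For any population in $\mathbb R^d$ and any outside option, common-feed policies control no set of $d+2$ camps. With $n\ge d+1$ camps, they sustain at most*
$$\sum_{k=0}^{d+1}\binom nk\le\left(\frac{en}{d+1}\right)^{d+1}$$
*distinct audiences.*

By (1), the satisfied readers occupy a ball. A censor can influence the $d$ coordinates of its center and its radius. A neutral moderator chooses only one number, so one might expect it to be much weaker. Our main result shows that it need not be.

**Proposition 2 (Neutral Moderation Matches Censorship).** *For all integers $d,K\ge1$, there are an outside option and a population in $\mathbb R^d$ with the following properties. The population consists of a core and $d+1$ wings, each wing having $K$ camps along a ray. The core is one camp if $\alpha<1$ and $d+2$ camps if $\alpha=1$. For $k\in\{0,\dots,K\}^{d+1}$, let $\mathcal A_k$ consist of the core and the $k_j$ innermost camps of each wing $j$.*

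*(a) For each $k$, there is an open interval of intensities in $I$ on which $\mathcal A_k$ is a strict equilibrium and the only viable equilibrium.*

*(b) Every audience that contains the core and is sustained by a common-feed policy is one of the $\mathcal A_k$.*

With $K=1$, neutral moderation controls $d+1$ camps, exactly the maximum in Proposition 1. For general $K$, the population has at most $n=(K+1)(d+1)+1$ camps, and the dial selects among
$$(K+1)^{d+1}=\left(\frac{n-1}{d+1}\right)^{d+1}$$
audiences. This is within a factor $e^{d+2}$ of the upper bound, whatever $n$ is. On a single axis, one dial sets the left and right edges of the audience independently.

For intuition, take $d=K=1$. A core sits between two small camps of masses $m_1>3m_2$. A wing reader is twice as far from the opposite wing as from the core, so her loss from its posts is four times as large. Replacing a core post by one from her own camp saves her one unit, while replacing it by an opposing post costs her three.

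Now move each wing outward slightly, at a cost of $2m_j$ units. Let $g$ be the slack created by moderation. To first order, and ignoring the wings' effect on toxicity, the two camps stay when, respectively,
$$2m_1-m_1t_1+3m_2t_2\le g,\qquad 2m_2-m_2t_2+3m_1t_1\le g .$$
Solving first for camp 1 and then for camp 2 gives Table 1.

| Slack $g$ | $0$ | $3m_2$ | $3m_1$ | $3m_1+3m_2$ |
|---|---|---|---|---|
| Wings present | neither | smaller only | larger only | both |

*Table 1: One dial selects all four audiences.*

When the larger camp enters, it uses up the slack and pushes the smaller camp out. Further slack brings the smaller camp back. With more camps, the wings advance like the digits of an odometer. The construction needs each wing to harm its rivals more than it helps itself. Under quadratic loss this calls for pairwise obtuse directions, and $\mathbb R^d$ has room for exactly $d+1$ of them.

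When $\alpha<1$, the slack comes from readers' taste for a cleaner feed. When $\alpha=1$, readers do not care about toxicity, and the dial works entirely through creators' self-censorship.

## 4 Extension

The wings in Proposition 2 are small and very unequal in size. We now show that the dial can also decide the fate of large parts of the population. Since such groups may support several equilibria, we specify how exit unfolds.

Under *attrition*, everyone is initially present. As long as some present camp has utility below $\underline U$, the present camp with the lowest utility leaves, and creators adjust to the new audience. Ties are broken by a fixed order.

**Lemma 2 (Benchmarks).**

*(a) With two camps of unequal size at distinct positions, the minority initially has strictly lower utility at every $\beta$. If anyone leaves, it leaves first.*

*(b) If all camps instead posted at a common rate, the order of exit would not depend on $\beta$. The final audiences at different intensities would be nested.*

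Part (a) supports Bao and Liu's conjecture about who exits, for two equally toxic camps. Part (b) shows that any influence of moderation on the order of exit must come from unequal self-censorship.

### 4.1 A Single Ideological Axis

When opinions are evenly spread along a line, one might expect attrition to trim both extremes and leave the center. Arbitrarily small irregularities can instead put the outcome in the platform's hands.

**Proposition 3 (Any Range of Opinion).** *Let $\Delta\in(0,1)$ and $\epsilon>0$. For all sufficiently large $n$, there are an outside option and $n+1$ camps of equal mass, at positions $y_0<\dots<y_n$ in $[0,1]$ with $|y_i-i/n|<\epsilon/n$, such that the following holds. For every $a\in[0,1-\Delta]$, some $\beta\in I$ makes attrition end in a strict equilibrium consisting of consecutive camps whose endpoints are within $\epsilon$ of $a$ and $a+\Delta$.*

For example, with $\Delta=\frac12$, the same population ends up as approximately its left half, its middle half, or its right half, depending only on the intensity.

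The camp that leaves is always the endpoint farther from the center of the feed. In our construction, attrition moves in from the left and passes a sequence of close contests between the two endpoints. Self-censorship decides each contest. Once the left endpoint wins one, all further exit occurs on the right.

### 4.2 Many Debates

Next, let each issue divide its own pair of camps. Write $e_1,\dots,e_d$ for the coordinate vectors. Camps at $\pm e_j/2$ incur an ideological loss of $1$ from their direct opponents and $\frac12$ from participants in other debates.

**Proposition 4 (Any Combination of Winners).** *Let $d\ge1$ and $\epsilon>0$. There are an outside option and a population of $2d+1$ camps in $\mathbb R^d$, all with masses within $\epsilon$ of one, with the following properties. A centrist camp lies within $\epsilon$ of the origin. Each issue $j$ has a majority within $\epsilon$ of $e_j/2$ and a strictly smaller minority within $\epsilon$ of $-e_j/2$. For each of the $2^d$ ways of choosing one side of every issue, some $\beta\in I$ makes attrition end in a strict equilibrium consisting of exactly the chosen sides and the centrists.*

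About half of all partisans leave, and the platform chooses the losing side of every debate. Each majority has a small advantage in size, which we offset by placing the centrists slightly closer to the minority. Moderation changes how much centrists post relative to partisans, and so tips the contest. The debates are settled in turn, with earlier winners shifting the tipping points of later debates. In effect, debate $j$ reads the $j$th binary digit of a rescaled $\beta$.

The case $d=1$ shows that Lemma 2(a) is special to two camps. With one centrist camp added, neutral moderation can lead the largest camp to leave while the smallest stays.

## 5 Conclusion

Requiring a moderation rule to ignore viewpoints does not, by itself, reduce the worst-case number of camps a platform can control. With $d$ issues, quadratic preferences, and a common feed, that number is $d+1$ with or without the requirement. An audit that verifies equal treatment of posts therefore cannot certify that the platform had no choice over which viewpoints remained.

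Our results concern what is possible. The populations are constructed, the platform must know them accurately, and the relevant intervals of intensity can be very short. Some narrowness is unavoidable, since $2^d$ outcomes cannot each occupy more than a $2^{-d}$ share of the dial. Propositions 3 and 4 also rely on the stated order of exit. How much control remains when the platform observes its population with noise, or when outside options vary widely within camps, is an open question.

## References

Bao, Y. and Liu, J. (2025). Spiral of silence: How neutral moderation polarizes content creation. arXiv:2511.19680.

Dudley, R. M. (1979). Balls in $\mathbb R^k$ do not cut all subsets of $k+2$ points. *Advances in Mathematics*, 31(3):306–308.

Dwork, C., Hays, C., Kleinberg, J., and Raghavan, M. (2024). Content moderation and the formation of online communities: A theoretical framework. *ACM Web Conference*. arXiv:2310.10573.

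Kanik, Z. and Hakobyan, Z. (2026). Strategic expression, popularity traps, and welfare in social media. arXiv:2601.01370.

Liu, Y., Yildirim, P., and Zhang, Z. J. (2022). Implications of revenue models and technology for content moderation strategies. *Marketing Science*, 41(4):831–847.

McKelvey, R. D. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory*, 12(3):472–482.

Merkle, R. and Hellman, M. (1978). Hiding information and signatures in trapdoor knapsacks. *IEEE Transactions on Information Theory*, 24(5):525–530.

Noelle-Neumann, E. (1974). The spiral of silence: A theory of public opinion. *Journal of Communication*, 24(2):43–51.

Saari, D. G. (1992). Millions of election outcomes from a single profile. *Social Choice and Welfare*, 9:277–306.

Sarkar, A. and Hadfield, G. K. (2024). Rational silence and false polarization: How viewpoint organizations and recommender systems distort the expression of public opinion. arXiv:2403.06264.

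Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147.

Schelling, T. C. (1971). Dynamic models of segregation. *Journal of Mathematical Sociology*, 1(2):143–186.

Tank, D. W. and Hopfield, J. J. (1986). Simple "neural" optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit. *IEEE Transactions on Circuits and Systems*, 33(5):533–541.

Weyl, E. G. (2010). A price theory of multi-sided platforms. *American Economic Review*, 100(4):1642–1672.

## Appendix

We call
$$L(y)=-\frac{U(y)}{\alpha}=\sum_iv_i|y-y_i|^2+\frac{1-\alpha}{\alpha}z$$
the *loss* of a reader at $y$. Symbols introduced within a proof are local to it.

### Proof of Lemma 1

Put
$$a_1=1-x+xS,\qquad a_2=1-x+xS^2,\qquad Q(D)=(1-x)E(D)+xS^2\,(E(D)-c).$$
For $D\in[0,1]$, both $E(D)$ and $E(D)-c$ lie in $[-\frac34,\frac12]$. Hence $Q(D)\ge-\frac34a_2\ge-\frac34a_1$.

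Any equilibrium has $R\in[0,1]$. The posting probabilities in camp $i$ are then $\frac12(1+RE(D_i))$ and $\frac12(1+SR(E(D_i)-c))$, both in $[\frac18,\frac34]$. Surviving posts per present member equal $p(D_i)$, where
$$p(D)=\tfrac12\left(a_1+RQ(D)\right)\in\left[\tfrac18a_1,\tfrac34a_1\right]\qquad\text{for }D\in[0,1]. \tag{2}$$
Since $p$ is affine, $V=p(\bar D)$. The equation $R=1-V$ has the unique solution
$$R=\frac{2-a_1}{2+Q(\bar D)}\in(0,1).$$

The function $p$ is positive and strictly decreasing on $[0,1]$. So $p(D)=p(0)(1-\rho D)$ with $\rho\in(0,1)$, which gives the formula for $v_i$. Substituting for $R$ yields
$$\rho=\frac{ha_2(2-a_1)}{2(a_1+Q(0))-ha_1a_2\bar D},\qquad z=\frac{xS}{2}\left[1+\frac{(2-a_1)\left(1+S(E(\bar D)-c)\right)}{a_1+Q(\bar D)}\right].$$
The first denominator equals $2p(0)(2+Q(\bar D))>0$. The second is at least $a_1/4>0$.

(a) If $\rho$ were constant in $S$, the polynomial $a_2$ would divide $a_1+Q(0)$. The latter has degree at most two and linear coefficient $x\neq0$, whereas $a_2$ has degree two and no linear term. This is impossible. Also, $z$ is zero at $\beta=1$ and positive for $\beta<1$.

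(b) Differentiation gives
$$\frac{\partial\rho}{\partial\bar D}=\rho^2\frac{a_1}{2-a_1},\qquad \frac{\partial z}{\partial\bar D}=\frac{hx(1-x)S(2-a_1)\,[1-S(1+c)]}{2\,(a_1+Q(\bar D))^2}.$$
The claims follow from $a_1\le1$ and $c\le1$. ∎

In particular, $L$ is a smooth function of $y$, $\beta$, the positions, and the present masses, wherever the total present mass is positive.

### Proof of Proposition 1

By (1), a sustained audience is either empty or the set of camps in a closed ball. Dudley (1979) shows that closed balls in $\mathbb R^d$ cannot cut out all subsets of any $d+2$ points. This proves the first claim.

Sauer (1972) shows that a family of subsets of an $n$-element set has at most $\sum_{k\le d+1}\binom nk$ members if there is no $(d+2)$-element set on which it cuts out all subsets. The last inequality is the standard estimate for this sum. ∎

### Proof of Proposition 2

**Step 1: The core.** Let $u_1,\dots,u_{d+1}$ be the unit vertices of a regular simplex centered at the origin, so that $\langle u_i,u_j\rangle=-1/d$ for $i\ne j$. Let $r=\frac13$. The core has mass $1$ at the origin and mass $\zeta$ at each point $\frac r2u_j$. We take $\zeta=0$ if $\alpha<1$, and a small $\zeta>0$ if $\alpha=1$.

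When only the core is present, $\mu=0$. In this state define three functions of $\beta$:

- $L_0$ is the loss $L(ru_j)$.
- $C$ is the derivative of $L(ru_j)$ with respect to a mass added at $ru_i$, for $i\ne j$.
- $C-B$ is the same derivative for $i=j$.

By symmetry, these do not depend on the indices.

Suppose $\zeta=0$. A mass $m$ added at $ru_i$ has content share $\pi m+O(m^2)$, where $\pi=1-\rho(\beta,0)r^2>0$. It raises $\bar D$ by $2r^2m+O(m^2)$. Since $|u_i-u_j|^2=2+2/d$ for $i\neq j$,
$$C=\pi r^2\left(1+\tfrac2d\right)+Z,\qquad C-B=-\pi r^2+Z,\qquad Z=2r^2\,\frac{1-\alpha}{\alpha}\,\frac{\partial z}{\partial\bar D}(\beta,0).$$
Lemma 1(b) gives $Z\ge0$ for $\beta\in[\frac12,1]$. On that interval, therefore,
$$B>0\qquad\text{and}\qquad 2C>B. \tag{3}$$
By continuity and compactness, (3) also holds there for all small $\zeta>0$.

The rational function $L_0$ is not constant. If $\alpha<1$, it equals $r^2+\frac{1-\alpha}{\alpha}z(\beta,0)$, and Lemma 1(a) applies. If $\alpha=1$, it equals $r^2+\frac{r^2}4v$, where $v$ is the combined content share of the $d+1$ outer core camps. With $D_0$ denoting the central camp's disagreement,
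$$\frac{v}{1-v}=(d+1)\zeta\,\frac{1-\rho(D_0+r^2/4)}{1-\rho D_0}.$$
This is strictly decreasing in $\rho$, so Lemma 1(a) applies again.

Choose $\beta_0\in I$ with $L_0'(\beta_0)\ne0$, and set $\underline U=-\alpha L_0(\beta_0)$. Write $f(y)=L(y)-L_0(\beta_0)$. A user strictly prefers to stay if $f<0$ and to leave if $f>0$. From now on, $B$ and $C$ are evaluated at $\beta_0$.

**Step 2: The wings.** For small $\eta>0$, let camp $(j,a)$, with $1\le j\le d+1$ and $1\le a\le K$, have mass $\eta^j$ and position
$$y_{j,a}=\left(r+\frac{B}{2r}\,\eta^j\left(a-\tfrac12\right)\right)u_j .$$
All camps lie within distance $\frac12$ of the origin, so the population is admissible. A ball containing the origin meets each ray in an initial segment. This proves part (b).

Below, $o(1)$ denotes a quantity that tends to zero as $(\eta,\beta)\to(0,\beta_0)$, uniformly over the states considered.

In a viable state, users outside the central camp have audience share $O(\zeta+\eta)$. By (2), their content share is at most six times as large. Every core camp therefore has
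$$f\le-\tfrac34r^2+O(\zeta)+o(1),$$
where the constant in $O(\zeta)$ depends only on $d$. We take $\zeta$ in Step 1 small enough that this bound is negative in the limit. The core then strictly prefers to stay in every viable state. It remains to consider states in which the whole core is present.

**Step 3: Incentives in the wings.** Let $N_j=\sum_at_{j,a}\in[0,K]$ and $f_j=f(ru_j)$. By smoothness, the derivative of $f_j$ with respect to the present mass of camp $(i,a)$ is $C+o(1)$ if $i\ne j$. It is $C-B+o(1)$ if $i=j$. Define
$$\Psi(t,\beta)=f_{d+1}+B\eta^{d+1}N_{d+1}.$$
The derivative of $\Psi$ with respect to every wing mass is $C+o(1)$. So if states $t$ and $t'$ agree on wings $1,\dots,j-1$, the mean value theorem gives
$$\Psi(t,\beta)-\Psi(t',\beta)=\eta^j\left[C(N_j-N_j')+o(1)\right]. \tag{4}$$
Here the later wings contribute only $O(\eta^{j+1})$.

For $j\le d$, the reflection exchanging $u_j$ and $u_{d+1}$ preserves the core and fixes every other wing. Hence $f_j=f_{d+1}$ holds *exactly* whenever wings $j$ and $d+1$ are absent, whatever the other wings do. Adding those two wings back gives
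$$f_j=\Psi+\eta^j[-BN_j+o(1)].$$
For $j=d+1$, this holds by definition. The radial derivative of $f$ between $ru_j$ and $y_{j,a}$ is $2r+o(1)$, so
$$f(y_{j,a})=\Psi(t,\beta)+\eta^j\left[B\left(a-\tfrac12-N_j\right)+o(1)\right]. \tag{5}$$

**Step 4: Choosing the intensity.** Fix $k$. As $\eta\to0$, $\Psi(\mathcal A_k,\beta)$ converges uniformly to $L_0(\beta)-L_0(\beta_0)$, which changes sign at $\beta_0$. So there are intensities $\beta_k=\beta_k(\eta)\to\beta_0$ with $\Psi(\mathcal A_k,\beta_k)=0$.

At $\beta_k$, consider any state that agrees with $\mathcal A_k$ on wings $1,\dots,j-1$. Equations (4) and (5) give
$$\eta^{-j}f(y_{j,a})=B\left(a-k_j-\tfrac12\right)-(B-C)(N_j-k_j)+o(1).$$
Let $b=\max(B-C,0)$ and $\kappa=B/2-b$. By (3), $\kappa>0$. For small $\eta$ we obtain two implications.

(i) If $a\ge k_j+1$ and $k_j\le N_j\le a$, the main term is at least $(B-b)(a-k_j)-B/2\ge\kappa$. So camp $(j,a)$ strictly prefers to leave.

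(ii) If $a\le k_j$ and $a-1\le N_j\le k_j$, the main term is at most $B/2-(B-b)(k_j-a+1)\le-\kappa$. So camp $(j,a)$ strictly prefers to stay.

Fix one $\eta$ that works for all of the finitely many $k$. These inequalities and those for the core are strict on compact sets of states. They therefore persist on an open interval around each $\beta_k$.

**Step 5: Uniqueness.** On that interval, take a viable equilibrium. Suppose inductively that it agrees with $\mathcal A_k$ on wings $1,\dots,j-1$.

If $N_j>k_j$, the largest $a$ with $t_{j,a}>0$ satisfies $a\ge N_j>k_j$, contradicting (i). If $N_j<k_j$, the smallest $a$ with $t_{j,a}<1$ satisfies $a-1\le N_j<k_j$, contradicting (ii).

Thus $N_j=k_j$. Now (i) applies to every $a>k_j$ and (ii) to every $a\le k_j$, so wing $j$ also agrees with $\mathcal A_k$. By induction, the equilibrium is $\mathcal A_k$. Conversely, $\mathcal A_k$ is viable, and Step 2 with (i) and (ii) shows that it is a strict equilibrium. ∎

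### Proof of Lemma 2

By (1), the camp with the lowest utility is the one farthest from $\mu$.

(a) If $s_1>s_2$, then $D_1<D_2$. Lemma 1 gives $v_1>v_2$, so $\mu$ is closer to $y_1$.

(b) With a common posting rate, $\mu=\sum_is_iy_i$ depends only on who is present. The intensity then affects only where a fixed sequence of exits stops. ∎

### Proof of Proposition 3

Let $m=\lfloor\Delta n\rfloor$, with $n$ so large that $m\ge100$ and $103/n<\epsilon$. Place camp $i$ at $y_i=(i+\eta\xi_i)/n$, with $\xi_i$ and a small $\eta>0$ chosen below. The camp farthest from $\mu$ is an endpoint, so the audience is always a block $[l,r]$ of $k=r-l+1$ consecutive camps.

At $\eta=0$, such a block has variance $X=(k^2-1)/(12n^2)\le\frac1{10}$, and $\bar D=2X$. Write $\rho_k(\beta)=\rho(\beta,2X)$.

**Step 1: When attrition stops.** Take $\eta=0$, and let $o_i$ be camp $i$'s signed distance from the midpoint of the block. Then $D_i=o_i^2+X$, and the variance of $o_i^2$ across the block is
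$$\frac{(k^2-1)(k^2-4)}{180n^4}=\frac45X\left(X-\frac1{4n^2}\right).$$
Lemma 1 therefore gives
$$W=X-\frac45\,\Gamma X\left(X-\frac1{4n^2}\right),\qquad\text{where }\frac1\Gamma=\frac1{\rho(\beta,2X)}-2X .$$
We have $\Gamma\le\frac54$, and Lemma 1(b) gives $0\le d\Gamma/dX\le4\Gamma^2$. Hence
$$\frac{dW}{dX}\ge1-\frac45\left(2\Gamma X+4\Gamma^2X^2\right)\ge\frac34 .$$
Since $z$ is also nondecreasing in $X$, the endpoints' loss $\left(\frac{k-1}{2n}\right)^2+W+\frac{1-\alpha}\alpha z$ is strictly increasing in $k$.

At some intensity in $I$, set $\underline U$ just below the endpoints' utility for $k=m+1$. Every longer block then has strictly dissatisfied endpoints, and every block of $m+1$ camps is a strict equilibrium. Shrink $I$ to an open interval on which this remains true and every $\rho_k$ is strictly monotone. Lemma 1(a) permits this.

**Step 2: Which endpoint leaves.** For general $\eta$, put $o_i=y_i-(y_l+y_r)/2$ and $M=\frac1k\sum_io_i^2$. By Lemma 1, $\mu-(y_l+y_r)/2$ has the sign of
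$$\sum_io_i(1-\rho D_i)=(1+\rho M)\sum_io_i-\rho\sum_io_i^3 .$$
Both sums on the right vanish at $\eta=0$. The derivative of the expression with respect to $\eta$ at zero is
$$\frac1n\sum_iw_i\left(\xi_i-\frac{\xi_l+\xi_r}2\right),\qquad w_i=1+\rho_k(X-3o_i^2),$$
with $o_i$ evaluated at $\eta=0$. The weights lie in $[\frac14,\frac54]$, and their sum is $\Omega=k(1-2\rho_kX)\ge k/2$.

Let $\bar\xi=\sum_iw_i\xi_i/\Omega$. For small $\eta$, the left endpoint is the one to leave if $\bar\xi>(\xi_l+\xi_r)/2$. The right endpoint leaves if the reverse strict inequality holds.

**Step 3: Gates.** Call $g$ a *gate* if it is a multiple of $100$ with $0\le g<n-m$. Set $\xi_n=-1$. For each gate we will choose $\xi_g\in[\frac34,\frac54]$ and $\xi_{g+1}\in\{0,\frac14\}$. All other $\xi_i$ are zero. For any such choices and any block with $k\ge100$,
$$|\bar\xi|\le\frac5{2k}\left[\frac32\left(\frac k{100}+1\right)+1\right]\le\frac1{10}.$$
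Three cases arise for blocks of more than $m+1$ camps.

1. If $r=n$ and $l$ is not a gate, then $(\xi_l+\xi_r)/2\le-\frac38$. The left endpoint leaves.
2. If $r<n$ and $l$ is a gate, then $(\xi_l+\xi_r)/2\ge\frac38$. The right endpoint leaves.
3. If $r=n$ and $l=g$ is a gate, then $\bar\xi-(\xi_g-1)/2$ is affine in $\xi_g$, positive at $\frac34$, and negative at $\frac54$. Its root is
$$\Xi_g(\beta)=\frac{\Omega/2+\sum_{i>g}w_i\xi_i}{\Omega/2-w_g}\in\left(\tfrac34,\tfrac54\right).$$
The gate leaves if $\xi_g<\Xi_g(\beta)$, and camp $n$ leaves if $\xi_g>\Xi_g(\beta)$.

Thus, if attrition reaches gate $g$ and camp $n$ leaves there, it ends at $[g,g+m]$.

**Step 4: Setting the gates.** The root $\Xi_g$ is a ratio of affine functions of $\rho_k$ with a positive denominator. So it is either constant or strictly monotone in $\rho_k$. Changing $\xi_{g+1}$ from $0$ to $\frac14$ adds $\frac14w_{g+1}/(\Omega/2-w_g)$ to it. Direct substitution gives
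$$w_{g+1}=1+\rho_k\,\frac{k^2-1-9(k-3)^2}{12n^2},\qquad \frac\Omega2-w_g=\frac{k-2}{2}\left[1-\rho_k\,\frac{(k-1)(k-5)}{6n^2}\right].$$
The logarithmic derivative of their ratio at $\rho_k=0$ is $-(k-3)(k-4)/(2n^2)\ne0$. The added term is therefore not constant. Hence at least one choice of $\xi_{g+1}$ makes $\Xi_g$ strictly monotone on $I$.

Treat the gates from right to left, making this choice at each one. Suppose intensities $\beta_{g'}\in I$ have been assigned to all gates $g'>g$. Since $I$ is open and $\Xi_g$ is strictly monotone, we can choose $\beta_g\in I$ and then $\xi_g\in(\frac34,\frac54)$ with
$$\Xi_g(\beta_g)<\xi_g<\Xi_g(\beta_{g'})\qquad\text{for all gates }g'>g .$$
For the rightmost gate, only the first inequality is required. These choices do not affect $\Xi_{g'}$ for $g'>g$.

We have used finitely many strict inequalities, so a single $\eta<\min(\epsilon,1)/4$, taken small enough, makes all of them valid. At $\beta_g$, attrition passes every gate before $g$, turns at $g$, and ends in the strict equilibrium $[g,g+m]$. Every $a\in[0,1-\Delta]$ is within $100/n$ of $g/n$ for some gate $g$. The endpoints of that block are within $103/n<\epsilon$ of $a$ and $a+\Delta$. ∎

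### Proof of Proposition 4

**Step 1: A symmetric population.** Start with unit masses at the origin and at $\pm\ell_je_j$, where $0<\ell_j\le\frac12$. At *stage* $j\in\{1,\dots,d+1\}$, each issue $i<j$ has one surviving side $b_i\in\{\pm1\}$, and the remaining issues are undecided. There are $N=2d+2-j$ camps present.

Let $M=\sum s|y|^2\le\frac14$, where the sum is over present camps. Disagreement equals $M$ for the centrists, $M+\ell_i^2$ for an undecided side, and $M+\ell_i^2(1-2/N)$ for a survivor. By Lemma 1, every posting rate is between $\frac23$ and $1$ times that of the centrists. So every content share lies in $[\frac2{3N},\frac3{2N}]$, and the centrists' share $v_0$ is the largest. None of these quantities depends on the signs $b_i$.

Let $v_i$ be the share of the survivor of issue $i$. Then $\mu=\sum_{i<j}v_ib_i\ell_ie_i$. Apart from the common term $\sum v|y|^2+\frac{1-\alpha}\alpha z$, the losses are as follows.

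| Centrists | Undecided side of $i$ | Survivor of $i$ | Departed side of $i$ |
|---|---|---|---|
| $0$ | $\ell_i^2$ | $\ell_i^2(1-2v_i)$ | $\ell_i^2(1+2v_i)$ |

First let every $\ell_i=\frac12$ and $\beta\in[\frac12,1]$. At a stage $j\le d$, an undecided side has loss
$$\frac{2-v_0}4+\frac{1-\alpha}\alpha z,\qquad\text{with }v_0\le\frac3{2(d+2)} .$$
At stage $d+1$, a survivor has loss
$$\frac{2-v_0-2v_i}4+\frac{1-\alpha}\alpha z,\qquad\text{with }v_0+2v_i\ge\frac2{d+1}.$$
The centrists' loss at that stage is no greater, since $v_i\le\frac12$. Moreover,
$$\bar D=\frac{N-1}{2N}-\frac{j-1}{2N^2}$$
decreases with $j$, so by Lemma 1(b), $z$ is lowest at the last stage. We conclude:

(i) At each stage $j\le d$, undecided sides have strictly greater loss than survivors and centrists.

(ii) Every camp present at stage $d+1$ has strictly smaller loss than every camp absent at that stage. Its loss is also strictly smaller than that of every undecided side at every earlier stage.

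By continuity and compactness, (i) and (ii) still hold for all $\beta\in[\frac12,1]$ after we fix $\frac12>\ell_1>\dots>\ell_d>\frac12-\frac\epsilon2$ sufficiently close to $\frac12$. At stage $j\le d$, the two sides of issue $j$ now have strictly greater loss than all other present camps.

Let $\rho_j(\beta)$ be the value of $\rho$ at stage $j$. By Lemma 1(a), we can choose $\beta_0\in I$ with $\rho_j'(\beta_0)\ne0$ for all $j$. Choose $-\underline U/\alpha$ inside the gap given by (ii) at $\beta_0$.

For all nearby intensities and populations, attrition then removes one side of each of the issues $1,\dots,d$, in that order. It stops at a strict equilibrium. It remains to control which sides leave.

**Step 2: The perturbation.** Take numbers $G_{ji}$ for $0\le i<j\le d$, to be chosen below. Place the centrists, with mass $1$, at
$$y_0=\eta\sum_j\frac{G_{j0}}{\ell_j}e_j .$$
Place the two sides of issue $j$, with masses $1\pm\eta$, at $\pm w_j$, where
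$$w_j=\ell_je_j+\eta\sum_{1\le i<j}\frac{G_{ji}}{\ell_i}e_i .$$
Then $\langle w_j,y_0\rangle=\eta G_{j0}+O(\eta^2)$, and $\langle w_j,w_i\rangle=\eta G_{ji}+O(\eta^2)$ for $1\le i<j$.

At stage $j$, the side nearer to $\mu$ survives. Its sign is that of $\langle w_j,\mu\rangle$, which is the sign of
$$F_j=\sum_{\text{present camps}}\lambda\,(1-\rho D)\,\langle w_j,y\rangle .$$
We expand $F_j$ to first order in $\eta$. Put $b_0=1$. Let $D_{j0}$ and $D_{ji}$ be the unperturbed stage-$j$ disagreements of the centrists and of a present side of issue $i$. The contributions are as follows.

- The centrists and the survivors contribute $\eta\sum_{0\le i<j}G_{ji}b_i(1-\rho_jD_{ji})+O(\eta^2)$.
- Each issue $i>j$ contributes $O(\eta^2)$, because its two sides cancel to first order.
- The disagreement of side $-w_j$ exceeds that of side $w_j$ by $4\langle w_j,\bar y\rangle$, where $\bar y$ is the audience mean. So issue $j$ contributes $\ell_j^2\left[2\eta(1-\rho_jD_{jj})+4\rho_j\langle w_j,\bar y\rangle\right]+O(\eta^2)$.

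In the last expression,
$$\langle w_j,\bar y\rangle=\frac\eta N\Big(2\ell_j^2+\sum_{0\le i<j}G_{ji}b_i\Big)+O(\eta^2).$$
Define $\pi_{ji}(\beta)=1-\rho_j(\beta)\,(D_{ji}-4\ell_j^2/N)>0$. Summing the contributions gives
$$\lim_{\eta\to0}\frac{F_j}\eta=\phi_j(\beta)+\sum_{1\le i<j}G_{ji}b_i\,\pi_{ji}(\beta),\qquad\text{where }\phi_j=2\ell_j^2\pi_{jj}+G_{j0}\pi_{j0}. \tag{6}$$

**Step 3: Encoding the winners.** Choose $G_{j0}$ so that $\phi_j(\beta_0)=0$. The ratio $\pi_{jj}/\pi_{j0}=1-\ell_j^2\rho_j/\pi_{j0}$ has derivative $-\ell_j^2\rho_j'/\pi_{j0}^2$, which is nonzero at $\beta_0$. Hence $\phi_j'(\beta_0)\ne0$. Let $\sigma_j$ be its sign.

For small $\tau>0$, set
$$G_{ji}=-\tau\,2^{-i}\sigma_i\,\frac{\phi_j'(\beta_0)}{\pi_{ji}(\beta_0)}\qquad(1\le i<j).$$
These numbers do not depend on the desired winners. Given desired winners $b\in\{\pm1\}^d$, choose the intensity
$$\beta(b)=\beta_0+\tau\sum_{i=1}^d2^{-i}\sigma_ib_i .$$

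Suppose the first $j-1$ issues have been settled according to $b$. At $\beta(b)$, expression (6) equals
$$\tau\,\phi_j'(\beta_0)\sum_{i=j}^d2^{-i}\sigma_ib_i+O(\tau^2).$$
The sum has the sign of its first term, $\sigma_jb_j$, and absolute value at least $2^{-d}$. For small $\tau$, expression (6) therefore has sign $b_j$.

Fix $\tau$ small enough that this holds for all $j$ and $b$, and that every $\beta(b)$ lies in $I$ and in the neighborhood from Step 1. Then fix $\eta>0$ small enough that each $F_j$ has the sign of its limit, Step 1 applies, all camps lie within $\frac12$ of the origin, and the stated $\epsilon$-bounds hold. By induction on $j$, attrition at $\beta(b)$ leaves exactly the centrists and the sides $b_1,\dots,b_d$. ∎
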